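# The limits of graph indices for vector search

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph indices answer a query by a greedy traversal with backtracking. Their guarantees usually concern navigability, that is, queries that belong to the dataset. We show that, for general queries, no choice of graph gives the worst-case guarantee of locality-sensitive hashing. For every fixed approximation factor $c$, we construct $n$ unit vectors with spread at most $2$, in dimension $n^{o(1)}$, on which every graph index needs $\Omega(\sqrt n)$ distance evaluations. The bound holds for any edges, beam width and stopping rule, and for hierarchies such as HNSW. Hashing answers the same queries in time $n^{1/(2c^2-1)+o(1)}$. When the spread is unrestricted, we prove an $\Omega(n)$ bound in dimension $O(c^4\log n)$. The earlier lower bound for arbitrary graphs with backtracking required dimension $n$. Finally, we show that navigability does not detect the first obstruction: every Euclidean dataset has a graph on which backtracking finds almost all data points at a cost polynomial in the dimension and in the logarithms of the size and the spread.

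## 1 Introduction

Many vector search systems rely on graph indices such as HNSW (Malkov & Yashunin, 2020), Vamana (Subramanya et al., 2019) and NSG (Fu et al., 2019). These indices link the data points by directed edges. To answer a query, they repeatedly scan the neighbors of the closest point not yet explored.

Locality-sensitive hashing is often slower in practice, but it has a worst-case guarantee. It solves $c$-approximate near neighbor search on $n$ points of $\mathbb R^d$ with query time $d\,n^{1/(2c^2-1)+o(1)}$ (Andoni & Razenshteyn, 2015). Comparable guarantees for graphs are exponential in the ambient or doubling dimension (Arya & Mount, 1993; Indyk & Xu, 2023).

Much of the theory therefore studies navigability, which asks that each data point be found when it is itself the query. Sparse navigable graphs exist for every distance function (Diwan et al., 2024; Conway et al., 2025). Tepper & Willke (2025) build navigable graphs with kernel methods. They also propose a bounded-degree variant of their Support Vector Graph (SVG) and measure its navigability under backtracking.

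In this work, we ask whether any rule for selecting edges can give a graph index the guarantee of hashing. The closest result is due to Daliri et al. (2026). They prove a linear lower bound for every graph and stopping rule, but their instance has $d=n$. It is thus compatible with a query time of $\operatorname{poly}(d)\,n^{1/c^2}$. In low dimension they prove an $\Omega(n^{1/2-\gamma})$ bound for greedy search without backtracking, and they leave the general case open.

Our contributions are as follows (proofs are in the appendix).

- We prove that every graph index needs $\Omega(\sqrt n)$ distance evaluations on a dataset with constant spread and dimension $n^{o(1)}$, for any fixed $c$ (Section 3). The bound allows $n^{o(1)}$ layers or restarts. It separates graph indices from hashing by a polynomial factor for every $c>\sqrt{3/2}$.
- We prove a linear lower bound in dimension $O(c^4\log n)$ when the spread may be exponential (Section 4). Together, these two results extend the low-dimensional lower bound to unrestricted backtracking.
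- We prove that every Euclidean dataset has a graph of small out-degree that is navigable with backtracking for almost all targets (Section 5). In particular, the hard dataset of Section 3 is easy to navigate.

**Notation.** We write $[n]=\{1,\dots,n\}$ and identify node $v\in[n]$ with its vector $x_v\in\mathbb R^d$. The vectors are distinct. Their *spread* $\Delta$ is the largest pairwise distance divided by the smallest. For a query $q$, we write $u\prec_q v$ if $x_u$ is closer to $q$ than $x_v$ is, with ties broken by index. Node $v$ is a *$c$-approximate nearest neighbor* of $q$ if $\|q-x_v\|\le c\min_u\|q-x_u\|$.

## 2 Graph indices with backtracking

The indices above share the following search procedure.

> **Algorithm 1: Graph search with backtracking.**
>
> **Input:** a query $q$, a directed graph $G$ on $[n]$, and an entry set $E\subseteq[n]$.
>
> 1. *Discover* the nodes of $E$ and put them in a queue.
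> 2. While the queue is nonempty, let its *head* be its first node under $\prec_q$. Either stop or *expand* the head. To expand it, remove it from the queue, then discover and enqueue its undiscovered out-neighbors in their stored order.

Beam search of width $B$ stops when $B$ expanded nodes precede the head, and greedy search is the case $B=1$. This view of beam search as a fixed traversal with a stopping rule follows Al-Jazzazi et al. (2025). We also allow several consecutive traversals.

**Definition 1.** An *$R$-phase graph index* consists of a menu of at most $n^2$ pairs $(G,E)$ and a controller. Both may be randomized and may depend arbitrarily on the dataset.

A query runs in at most $R$ phases. In each phase, the controller selects a pair from the menu, runs Algorithm 1 afresh, and decides when the phase ends. The controller observes all heads encountered so far and their order under $\prec_q$.

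In addition, the whole query may be terminated at any time by a rule with full access to $q$. The output is any discovered node. The *cost* is the number of distinct nodes discovered, which is a lower bound on the number of distance evaluations.

Vamana, NSG, SVG and its bounded-degree variant have $R=1$. In HNSW, the menu consists of all pairs of a layer and an entry node, and $R$ is the number of layers. Random restarts are also covered. There is no restriction on degrees or construction time.

The definition does require that the nodes be data points and that they be ranked by their true distances. It excludes ranking by compressed vectors and choosing entry points by hashing the query.

## 3 A separation from hashing

**Theorem 1.** *There is an absolute constant $C$ such that the following holds for all sufficiently large $n$. Let $c\ge1$, and let $R\ge1$ be an integer with $cR\le n^{1/3}$. There are $n$ unit vectors with spread at most $2$ in dimension*
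$$d\le \exp\Big(C\sqrt{\ln n\cdot\ln(cR\ln n)}\Big),$$
*and a distribution of unit queries, with the following property. Every $R$-phase graph index has probability at most $1/20$ of returning a $c$-approximate nearest neighbor at cost at most $\sqrt n/100$.*

All vectors have unit norm. Inner product, cosine similarity, the RBF kernel and the exponential dot product kernel therefore induce the same search, and the obstruction applies to each of them. For fixed $c$ and $R=n^{o(1)}$, the dimension is $n^{o(1)}$, which gives the following consequence.

**Corollary 1.** *Fix $c\ge1$, $\rho<1/2$ and a nondecreasing function $f$. No family of graph indices with $n^{o(1)}$ phases solves Euclidean $c$-approximate nearest neighbor search with probability $2/3$ at worst-case cost $\operatorname{poly}(d)\,f(\Delta)\,n^\rho$.*

As $c$ grows, the exponent of hashing tends to zero while that of graph indices stays at least $1/2$. Laarhoven (2018), working with random data, conjectured that graph methods inherently profit less than hashing from an unusually near neighbor. Theorem 1 establishes this in the worst case. For random data, Lu (2026) determines the degree needed for greedy search to find exact neighbors from every entry point.

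### 3.1 Hiding the informative points

We partition the nodes into *cells*. A query selects a set $\Gamma$ of cells and a target $t$ in one of them. Nodes in the cells of $\Gamma$ are *insiders*, and all other nodes are *outsiders*.

The construction ensures that the order of the outsiders says nothing about which insider is the target. The nodes that carry this information lie in the target's own cell, and they are farther from the query than every outsider.

**Lemma 1.** *Under the assumptions of Theorem 1, let $k=100R\lceil\ln n\rceil$ and $N=\lceil k\sqrt n\rceil$. Partition $[n]$ into $N$ cells whose sizes differ by at most one. There exist unit vectors with the spread and dimension stated in Theorem 1, a total order $\lhd$ on $[n]$, and a family $\mathcal G$ containing at least $97\%$ of the $k$-sets of cells, with the following property. For every $\Gamma\in\mathcal G$ and every insider $t$, some unit query $q=q(\Gamma,t)$ satisfies:*

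- *(a) $\|q-x_t\|<1/c$, and $\|q-x_v\|\ge1$ for all $v\ne t$.*
- *(b) The restriction of $\prec_q$ to the outsiders depends only on $\Gamma$.*
- *(c) Every outsider precedes every insider other than $t$.*
- *(d) On the insiders outside the cell of $t$, the order $\prec_q$ equals $\lhd$.*

Property (b) is the difficult one. When $d\ll n$, the points cannot all be orthogonal, so the target perturbs the distances to the outsiders. With constant spread, many of those distances are nearly tied, and a small perturbation could reorder them.

We arrange that each outsider interacts with the query through one of a small number of *signatures*. Outsiders with equal signatures are perturbed equally. A small component of the query separates different signatures, and a tensor power makes the target's perturbation smaller than this separation.

### 3.2 Why backtracking does not help

By (c), the search expands an insider only after it has expanded every outsider that it can reach. At that moment, the discovered set no longer depends on the order of the outsiders. Whatever the traversal learned from that order is lost. Each phase can therefore explore only a few cells of $\Gamma$, and it is unlikely to explore the right one.

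**Lemma 2.** *In the setting of Lemma 1, draw $\Gamma$ uniformly from $\mathcal G$, a cell uniformly from $\Gamma$, and $t$ uniformly from that cell. For any $R$-phase graph index run on $q(\Gamma,t)$, the probability that $t$ is among the first $\lfloor\sqrt n/100\rfloor$ distinct discovered nodes is at most $1/20$.*

By (a), $t$ is the only $c$-approximate nearest neighbor. Theorem 1 follows from the two lemmas.

## 4 A linear bound in logarithmic dimension

If the spread is unrestricted, each point can have its own scale. A much simpler construction then hides the target from every comparison that does not involve it. This is analogous to the weakness of comparison queries for learning halfspaces at unbounded precision (Kane et al., 2017).

**Theorem 2.** *For every $c\ge1$ and $n\ge2$, there are $n$ points in dimension $O(c^4\log n)$, with spread $2^{O(n)}$, and a distribution of queries with the following property. Every graph index, with any number of phases, has probability at most $T/n$ of returning a $c$-approximate nearest neighbor at cost at most $T$.*

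A linear scan is thus optimal on this dataset, up to a constant factor. The proof applies to any algorithm that chooses the next point to evaluate by comparing the distances already evaluated.

## 5 Navigability with bounded out-degree

We now turn to queries that belong to the dataset. Without backtracking, navigability from every entry point can require average degree $n^{1/2-\gamma}$ in dimension $O(\log n)$, for any fixed $\gamma>0$ (Diwan et al., 2024). The almost navigable graphs of Avi & Musco (2026) are sparse, but greedy search on them can miss most targets.

Conroy et al. (2026) use balanced Voronoi partitions to obtain out-degree two and cost $O(d\log n)$ under a different rule, opportunistic greedy search. Our bound is quantitatively weaker than theirs, but it holds for the unmodified Algorithm 1.

**Theorem 3.** *For any $n\ge3$ points in $\mathbb R^d$ with spread $\Delta$ and any $\gamma\in(0,1)$, there are a graph, an entry node and an integer*
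$$T\le\big(d\,\ln n\,\ln(2\Delta)/\gamma+2\big)^{O(1)}$$
*with the following properties. Every out-degree is at most $T$. For at least $(1-\gamma)n$ nodes $t$, beam search of width $T$ on the query $x_t$ discovers $t$ among its first $T$ nodes.*

To cover every point, apply the theorem with $\gamma=1/2$ and repeat on the missed points. This gives $O(\log n)$ nested layers, each searched for $T$ evaluations. On the dataset of Theorem 1 with fixed $c$ and $R=\Theta(\log n)$, all data points can therefore be found at cost $n^{o(1)}$, while queries within distance $1/c$ of the data cost $\Omega(\sqrt n)$.

The proof makes the search follow a balanced decision tree. At each branching, one probe node competes with a subgraph whose priority is tightly controlled. We build these subgraphs by the amplification method of Moore & Shannon (1956) and Valiant (1984). Their priorities improve with depth, so the search never enters a rejected branch.

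## 6 Conclusions and future work

We showed that no edge selection rule gives the standard graph search the worst-case performance of hashing. This holds with constant spread, subpolynomial dimension, unlimited backtracking and a hierarchy of graphs. It also holds on data that can be navigated efficiently. A guarantee of the hashing type must therefore restrict the data or the queries, or leave the model of Definition 1.

Two questions remain open. First, we do not know whether the exponent $1/2$ in Theorem 1 is optimal. Second, our lower bounds do not cover constant spread and polylogarithmic dimension simultaneously.

## A Proofs for Section 3

We use a standard fact about random codes. If $L\ge5W^2\ln n$, there are $b_1,\dots,b_n\in\{\pm1\}^L$ with
$$|\langle b_i,b_{i'}\rangle|\le L/W\qquad(i\ne i').\tag{1}$$
Indeed, by Hoeffding's inequality, random vectors fail with probability at most $n^2e^{-L/(2W^2)}<1$.

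### Proof of Lemma 1

**Step 1 (parameters).** Set
$$W=40kc^2,\qquad \lambda^2=\frac1{9kc^2}>\frac4W,\qquad J=\Big\lceil\sqrt{\ln n/\ln W}\Big\rceil,\qquad a=14J+9.$$
Let $L$ be the smallest odd integer that is at least $5W^2\ln n$, and let $Q=\lceil100k^2Ln^{1/J}\rceil$. For large $n$,
$$N\le n,\qquad 4000\ln n\le W\le n,\qquad 4J\le L\le W^3.$$
Fix a code satisfying (1). We write $v=(g,i)$ for the $i$-th node of cell $g\in[N]$.

**Step 2 (vectors).** Let $U=[L]\times[Q]$. For each cell $g$, draw a uniformly random function $f_g:[L]\to[Q]$, and let
$$A_g=\{(\ell,f_g(\ell)):\ell\in[L]\}\subseteq U.$$
For each $e\in U$, draw $\xi_e$ uniformly from $[0,1/8]$. All draws are independent.

For $v=(g,i)$, define three vectors of $\mathbb R^U$ supported on $A_g$. Their entries at $e=(\ell,f_g(\ell))$ are
$$\alpha_v(e)=\frac{b_i(\ell)}{\sqrt L},\qquad p_g(e)=\frac1{\sqrt L},\qquad u_g(e)=\frac{\xi_e}{\sqrt L}.$$
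Put $z_g=b_g/\sqrt L$ and $y_v=\alpha_v\otimes z_g^{\otimes a}$. The vectors $\alpha_v,p_g,z_g,y_v$ have unit norm, and $\|u_g\|\le1/8$. For distinct nodes $v,v'$, (1) gives
$$|\langle y_v,y_{v'}\rangle|\le\begin{cases}W^{-1}&\text{in the same cell},\\ W^{-a}&\text{in different cells}.\end{cases}\tag{2}$$

The data point $x_v$ and the query $q(\Gamma,t)$ are the normalizations of
$$\tilde x_v=\big(y_v,\ \lambda p_g,\ \lambda\,\alpha_v\otimes z_g\big),\qquad
\tilde q=\Big(y_t,\ -\lambda\sum_{g\in\Gamma}p_g,\ \lambda\sum_{g\in\Gamma}u_g\otimes z_g\Big).$$
The dimension is
$$LQ(L^a+1+L)\le n^{1/J}W^{O(J)}=\exp\big(O(\sqrt{\ln n\ln W})\big).$$
This is the required bound, because $\ln W=O(\ln(cR\ln n))$.

Each $\tilde x_v$ has norm $\sqrt{1+2\lambda^2}\ge1$. Distinct ones have inner product at most $W^{-1}+2\lambda^2<1/2$ in absolute value. The normalized distances thus lie in $[1,\sqrt3]$, so the spread is at most $2$.

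Since the norms are equal, $\prec_q$ sorts the nodes by decreasing *score* $\langle\tilde q,\tilde x_v\rangle$. For $v$ in cell $g'$, the score is
$$\langle y_t,y_v\rangle+\lambda^2h(v),\qquad
h(v)=\sum_{g\in\Gamma}\big(-\langle p_g,p_{g'}\rangle+\langle u_g,\alpha_v\rangle\langle z_g,z_{g'}\rangle\big).\tag{3}$$
The function $h$ does not depend on $t$.

**Step 3 (signatures).** Fix a $k$-set $\Gamma$ and let $A_\Gamma=\bigcup_{g\in\Gamma}A_g$. Consider two events.

- **(G1)** The sets $A_g$ with $g\in\Gamma$ are pairwise disjoint.
- **(G2)** For every $g'\notin\Gamma$, we have $|A_{g'}\cap A_\Gamma|<J$.

Event (G1) fails with probability at most $k^2L/Q\le1/100$. For (G2), condition on $A_\Gamma$. Each of the $L$ elements of $A_{g'}$ lies in $A_\Gamma$ independently with probability at most $k/Q$. So (G2) fails with probability at most $N(kL/Q)^J\le1/100$.

Assume both events. The *signature* of an outsider $v=(g',i')$ is the vector $s(v)\in\mathbb Z^{A_\Gamma}$ with
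$$s_e(v)=b_{i'}(\ell)\,\langle b_g,b_{g'}\rangle\quad\text{if } e=(\ell,f_g(\ell))\in A_g\cap A_{g'}\text{ and } g\in\Gamma,$$
and with $s_e(v)=0$ if $e\notin A_{g'}$. It is well defined by (G1). Since $L$ is odd, $\langle b_g,b_{g'}\rangle\ne0$, so the support of $s(v)$ is exactly $A_{g'}\cap A_\Gamma$. Hence
$$h(v)=-\frac{|\operatorname{supp}s(v)|}{L}+\frac1{L^2}\sum_e\xi_e\,s_e(v).\tag{4}$$
Since $a$ is odd, $b_{i'}(\ell)^a=b_{i'}(\ell)$. Every insider $t=(g,i)$ therefore satisfies
$$\langle y_t,y_v\rangle=\langle\alpha_t,\alpha_v\rangle\langle z_g,z_{g'}\rangle^a=\frac1L\sum_{\ell=1}^L b_i(\ell)\Big(\frac{s_{(\ell,f_g(\ell))}(v)}{L}\Big)^a.\tag{5}$$
By (3)–(5), outsiders with equal signatures have equal scores for every $t$.

**Step 4 (separating signatures).** A signature has $kL$ entries, each in $[-L,L]$, and fewer than $J$ of them are nonzero. There are thus at most $(1+2kL^2)^J\le W^{7J}$ signatures, and they do not depend on $\xi$. Let $\tau=W^{-14J-7}$ and consider a third event.

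- **(G3)** Outsiders $v,v'$ with different signatures satisfy $|h(v)-h(v')|>\tau$.

Take two different signatures and a position $e$ where they differ. Condition on all weights except $\xi_e$. By (4), $h(v)-h(v')$ is an affine function of $\xi_e$ whose slope is at least $L^{-2}$ in absolute value. It lies in $[-\tau,\tau]$ with probability at most $16\tau L^2$. So (G3) fails with probability at most
$$W^{14J}\cdot16\tau L^2\le16/W\le1/100.$$

Each $\Gamma$ thus satisfies all three events with probability at least $0.97$. By averaging, we can fix the functions $f_g$ and the weights $\xi_e$ so that at least $97\%$ of the $k$-sets do. These sets form $\mathcal G$. Let $\lhd$ sort all nodes $v=(g,i)$ by decreasing $\langle u_g,\alpha_v\rangle$, with ties broken by index.

**Step 5 (verification).** Fix $\Gamma\in\mathcal G$ and an insider $t$.

*Property (b).* Outsiders with equal signatures are ordered by index. For different signatures, the terms $\lambda^2h$ in (3) differ by more than $\lambda^2\tau>2W^{-a}$. By (2), the terms $\langle y_t,\cdot\rangle$ differ by at most $2W^{-a}$. So $h$ determines the order.

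*Property (c).* By (4) and $J\le L/4$, every outsider has $-3/8\le h(v)\le1/8$. By (G1), every insider $v=(g,i)$ has
$$h(v)=-1+\langle u_g,\alpha_v\rangle\le-7/8.\tag{6}$$
Outsiders therefore score at least $-W^{-1}-3\lambda^2/8$. Insiders other than $t$ score at most $W^{-1}-7\lambda^2/8$. The first number is larger because $\lambda^2>4/W$.

*Property (d).* If $v$ is an insider outside the cell of $t$, then $\langle y_t,y_v\rangle=0$ by (G1). By (3) and (6), these nodes are ordered by $\lhd$.

*Property (a).* By (G1), the last two blocks of $\tilde q$ have joint norm at most $\lambda\sqrt{2k}$. Hence
$$\|\tilde q-\tilde x_t\|^2\le\lambda^2(\sqrt{2k}+\sqrt2)^2\le8k\lambda^2<1/c^2.$$
Both vectors have norm at least $1$, so normalizing them projects them onto the unit ball. This does not increase their distance. Every $v\ne t$ scores at most $W^{-1}+\lambda^2/8<1/2$. Thus $\langle q,x_v\rangle<1/2$ and $\|q-x_v\|>1$. ∎

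**Remark.** The construction does not depend on exact ties. Append $\beta(\cos(v/n),\sin(v/n))$ to $\tilde x_v$ and $(\beta,0)$ to each $\tilde q$. For small $\beta>0$, all orders are unchanged and no two points are equidistant from a query.

### Proof of Lemma 2

The randomness of the index is independent of the query, so we fix it. We ignore the rule that terminates the whole query, since it only truncates the run. Put $T=\lfloor\sqrt n/100\rfloor$ and $j=\lceil\ln n\rceil$.

**Step 1 (stalls).** Fix any $k$-set $\Gamma$. Call an order *admissible* if it lists the outsiders first, in any order, and then the insiders according to $\lhd$. A search under an admissible order *stalls* when its head is an insider.

Fix $(G,E)$ and run Algorithm 1 without stopping. We claim that the discovered set and the head at the $i$-th stall are the same for all admissible orders.

At that stall, the expanded nodes are exactly the discovered outsiders and the heads of the earlier stalls. The discovered set is therefore the smallest set that contains $E$, the out-neighbors of the earlier stall heads, and the out-neighbors of each of its own outsiders. The new head is the first unexpanded insider of this set under $\lhd$. If there is none, the search ends. The claim follows by induction on $i$.

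**Step 2 (a phase meets few cells).** Consider the admissible order that also sorts the outsiders by $\lhd$. Let $D(G,E,\Gamma)$ be the first $T$ nodes discovered under this order, or all of them if there are fewer.

Let $\Gamma$ be uniform among all $k$-sets. Reveal whether a cell belongs to $\Gamma$ when one of its nodes is first discovered. The answers revealed so far determine the next discovered node. At most $T$ cells are examined, and each belongs to $\Gamma$ with conditional probability at most $k/(N-T)\le2/\sqrt n$. Therefore
$$\Pr\big[D(G,E,\Gamma)\text{ meets at least } j\text{ cells of }\Gamma\big]\le\binom Tj\Big(\frac2{\sqrt n}\Big)^j\le50^{-j}\le n^{-3}.$$

Call $\Gamma$ *typical* if this event occurs for none of the at most $n^2$ pairs in the menu. A uniform member of $\mathcal G$ is typical with probability at least $1-2/n$.

**Step 3 (an ideal run).** Fix a typical $\Gamma\in\mathcal G$. Let $\prec_\Gamma$ be the admissible order that sorts the outsiders as in (b). Run the whole index with $\prec_\Gamma$ in place of $\prec_q$, and cut it off once $T$ distinct nodes have been discovered. This *ideal run* does not depend on $t$.

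Call a cell of $\Gamma$ *exposed* if one of its nodes is in the queue at some stall of the ideal run. By Step 1, the queue at any stall of a phase using $(G,E)$ is contained in $D(G,E,\Gamma)$. So at most $Rj=k/100$ cells are exposed. The cell of $t$ is exposed with probability at most $1/100$.

For large $n$, every cell has at least $\sqrt n/(2k)$ nodes. Each node thus equals $t$ with probability at most $2/\sqrt n$. The ideal run discovers $t$ with probability at most $2/100$.

**Step 4 (coupling).** Suppose that the cell of $t$ is not exposed and that the ideal run does not discover $t$. We show by induction that the real run equals the ideal run up to the cutoff.

Assume that they agree so far. The queue does not contain $t$.

- If the queue contains an outsider, both runs choose the same outsider as head, by (b) and (c).
- Otherwise the ideal run stalls, so the queue has no node from the cell of $t$. Both runs choose the same head, by (d).

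No head lies in the cell of $t$. By (b)–(d), the orders $\prec_q$ and $\prec_\Gamma$ agree outside that cell. The controller therefore makes the same observations and the same decisions in both runs. This completes the induction.

The real run thus discovers $t$ among its first $T$ nodes with probability at most $2/n+3/100\le1/20$. ∎

## B Proof of Theorem 2

Let $s=1/(2c)$. By (1) with $W=8c^2$, there are unit vectors $z_1,\dots,z_n$ in dimension $\lceil320c^4\ln n\rceil$ with $|\langle z_t,z_v\rangle|\le s^2/2$ for $t\ne v$. Define
$$x_v=4^v(z_v,\,s),\qquad q_t=4^t(z_t,\,-s),$$
and draw $t$ uniformly from $[n]$. The spread is $2^{O(n)}$, and $\|q_t-x_t\|=4^t/c$. For $v\ne t$,
$$\|q_t-x_v\|^2=\|q_t\|^2+16^v(1+s^2)+4^{t+v}\beta_{tv},$$
where $\beta_{tv}=2(s^2-\langle z_t,z_v\rangle)\in[s^2,3s^2]$. Hence $\|q_t-x_v\|>4^t$, and $t$ is the only $c$-approximate nearest neighbor.

Let $v<v'$ both differ from $t$. Then $4^v\beta_{tv}<4^{v'}\beta_{tv'}$, so $x_v$ is closer to $q_t$ than $x_{v'}$ is. Every query thus sorts the nodes other than its target by index.

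Fix the randomness of the index and ignore early termination, as before. Run the index with the order $1,\dots,n$, and let $D$ be the first $T$ distinct nodes discovered. If $t\notin D$, the real run has the same comparison outcomes up to that point, so its first $T$ nodes are also $D$. Finally, $\Pr[t\in D]\le T/n$. ∎

## C Proof of Theorem 3

In this section we use the same letter for a node and its vector. Set
$$\kappa=\frac1{9d},\qquad \varepsilon=\frac{\kappa^2}{32},\qquad P=1+\Big\lceil\frac{\ln(2\Delta)}\varepsilon\Big\rceil,$$
$$\mu=\frac\gamma{3P(d+1)},\qquad \eta=\frac\mu{320\,dP},\qquad H=\Big\lceil\frac{\ln n}\eta\Big\rceil.$$

### C.1 Two geometric lemmas

A *unit* of a ball $B(o,r)$ is a set of at most $d+1$ points in that ball which fits in no ball of radius $(1-\varepsilon)r$.

**Lemma 3.** *If $V$ is a unit of $B(o,r)$ and $t\in B(o,r)$, then*
$$\max_{v\in V}\|t-v\|^2\ge\|t-o\|^2+(1-\kappa)r^2.$$

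*Proof.* Let $B(o',r')$ be the smallest ball containing $V$. Its center is a convex combination of the points of $V$ on its boundary. Averaging with these weights gives, for every $y$,
$$\max_{v\in V}\|y-v\|^2\ge\|y-o'\|^2+r'^2.$$
We have $r'^2\ge(1-2\varepsilon)r^2$. Taking $y=o$ gives $\|o-o'\|\le\sqrt{2\varepsilon}\,r=\kappa r/4$. Taking $y=t$ then gives the lower bound $\|t-o\|^2+(1-\kappa/2-2\varepsilon)r^2$, which suffices. ∎

**Lemma 4.** *If $Y\subseteq B(o,r)$ is finite and $r>0$, then at least $|Y|^2/(16d)$ pairs $(t,v)\in Y^2$ satisfy*
$$\|t-v\|^2<\|t-o\|^2+(1-\kappa)r^2.$$

*Proof.* Let $o=0$. If $\|v\|\le r/3$, then $\|t-v\|^2\le\|t\|^2+7r^2/9$ for every $t\in Y$. So we may assume that at least half of $Y$ has norm above $r/3$.

Draw $t$ and $v$ independently and uniformly from that part, and let $Z$ be their cosine. Write $\hat t=t/\|t\|$. Then $\mathbb EZ=\|\mathbb E\hat t\|^2\ge0$. Also $\mathbb EZ^2=\|\mathbb E\,\hat t\hat t^{\top}\|_F^2\ge1/d$, because this matrix has trace one. With $\beta=1/(2d)$,
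$$2\Pr[Z>\beta]\ge\mathbb E[(Z+1)(Z-\beta)]\ge\frac1{2d}.$$
So at least $|Y|^2/(16d)$ pairs have $Z>\beta$. Each of them has $2\langle t,v\rangle>\kappa r^2$, which gives the claimed inequality. ∎

### C.2 Subgraphs with controlled priority

A *gadget* is a directed graph with designated entrances and exits. Its *value* for a query $t$ is the minimum, over paths from an entrance to an exit, of the maximum node on the path under $\prec_t$.

A unit becomes a gadget by arranging its points in a directed path. We combine disjoint gadgets in two ways. Their OR is their union, and its value is the minimum of their values. Their AND joins every exit of the first to every entrance of the second, and its value is the maximum of their values.

We use the following form of amplification (Valiant, 1984). Let $\varphi=(\sqrt5-1)/2$ and $0<\omega<1/4$. There is a read-once AND/OR formula with $(\omega^{-1}\ln n)^{O(1)}$ leaves that behaves as follows when its leaves are independently true with probability $x$:

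- If $x\le\varphi-\omega$, it is true with probability at most $1/(8n)$.
- If $x\ge\varphi+\omega$, it is false with probability at most $1/(8n)$.

The formula iterates $(x_1\wedge x_2)\vee(x_3\wedge x_4)$. The associated map $x\mapsto2x^2-x^4$ is repelling at $\varphi$ and converges quadratically to $0$ and $1$.

Take $\omega=1/(40H)$, let $F$ be twice the number of leaves, and set
$$\Lambda=\big\lceil100(d+1)F^2H^2/\mu\big\rceil.$$

Consider a family of $M$ disjoint units. Each query ranks them from $1$ to $M$ by increasing value. For $0\le h<H$, put $p_h=3/4-4\omega h$. A gadget built from these units has *level $h$* if, for every data point used as the query, its value is that of a unit with rank in
$$\big((p_h-2\omega)M,\ (p_h+2\omega)M\big].$$
These intervals are disjoint and decrease with $h$. All their ranks are at most $0.8M$.

**Lemma 5.** *Let $m>\Lambda$, and take $M\ge\mu m$ disjoint units. One can build $\lfloor m/\Lambda\rfloor$ gadgets of each level so that each gadget uses at most $F$ units and no unit is used twice.*

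*Proof.* Fix a level $h$. Since $p_h\in[0.65,0.75]$, we have $p_h^2\le\varphi\le p_h$. Choose $\beta\in[0,1]$ so that $\psi(x)=\beta x+(1-\beta)x^2$ satisfies $\psi(p_h)=\varphi$. The function $\psi$ is increasing on $[0,1]$, and $\psi'\ge1$ on $[1/2,1]$.

Replace each leaf of the formula, independently, by one uniformly random unit with probability $\beta$. Otherwise replace it by the AND of two independent random units.

Fix a query and declare the units of rank at most $i$ true. Each leaf is then true with probability $\psi(i/M)$. The formula is true exactly when its value has rank at most $i$.

For $i=\lfloor(p_h-2\omega)M\rfloor$, we have $\psi(i/M)\le\varphi-\omega$. For $i=\lfloor(p_h+2\omega)M\rfloor$, we have $\psi(i/M)\ge\varphi+\omega$, because $M\ge\mu\Lambda\ge1/\omega$. By a union bound over the $n$ queries, the rank condition fails with probability at most $1/4$.

Build the gadgets one at a time. At most $FHm/\Lambda$ units are drawn in total. A new gadget therefore repeats a unit, either its own or an earlier one, with probability at most $F^2H/(\mu\Lambda)\le1/100$. A valid choice exists at every step. ∎

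### C.3 The decision tree

Set aside any one point as the entry node. Apply the following procedure to the set $S$ of remaining points, with its smallest enclosing ball $B(o,r)$ and depth $h=0$.

1. **Leaf.** If $|S|\le\Lambda$, create a leaf storing $S$. Otherwise let $m=|S|$, and choose a maximal family of disjoint units of $B(o,r)$ within $S$. Let $M$ be its size.
2. **Shrink.** If $M<\mu m$, remove these units from $S$. By maximality and Helly's theorem, the rest fits in a ball of radius $(1-\varepsilon)r$. Repeat with that ball, at the same depth.
3. **Split.** If $M\ge\mu m$, create a tree node $\sigma$ as follows.
   - Build the gadgets of Lemma 5, which form the *stock* of $\sigma$. Remove their points from $S$, leaving $S'$.
   - Take one unused gadget of level $h$ from the stock of $\sigma$ and one from the stock of each ancestor. Their OR is the *gate* of $\sigma$. Write $\theta_t$ for its value under the query $t$, and call $v$ *far for $t$* if $\theta_t\prec_t v$.
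   - Choose a *probe* $v_\sigma\in S'$ that is far for a fraction of $S'$ between $\eta$ and $1-\eta$.
   - Send each $t\in S'\setminus\{v_\sigma\}$ to the *far child* if $v_\sigma$ is far for $t$, and to the *near child* otherwise. Process both children with the current ball and depth $h+1$.

A ball containing two data points has radius at least half the minimum distance. So at most $P$ different balls are used by the shrinks and splits along any branch. Each split multiplies the size by at most $1-\eta$, so all splits have depth below $H$.

Splits at the same depth act on disjoint sets of more than $\Lambda$ points. The subtree of $\sigma$ thus has at most $\lfloor m/\Lambda\rfloor$ splits at each depth, and the stocks suffice. It remains to justify the choice of probe.

**Lemma 6.** *A probe exists at every split.*

*Proof.* Let $m'=|S'|$ and fix $t\in S'$. The gate contains a gadget from the stock of $\sigma$, so at least $M/5$ of the units contain a point that is far for $t$. The stock uses at most $FHm/\Lambda\le\mu m/100$ units. Hence at least $\mu m'/10$ points of $S'$ are far for $t$.

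Suppose that no probe exists. Let $Z$ consist of the points of $S'$ that are far for more than $(1-\eta)m'$ points of $S'$. Every other point is far for fewer than $\eta m'$. Counting far pairs gives
$$|Z|\ge(\mu/10-\eta)m'\ge\mu m'/20.$$

For each $t$, the node $\theta_t$ is a farthest point from $t$ in some unit. That unit belongs to one of at most $P$ balls, all of which contain $S'$. Choose $Y\subseteq Z$ with $|Y|\ge\mu m'/(20P)$ whose members share the same ball.

By Lemmas 3 and 4, at least $|Y|^2/(16d)$ pairs $(t,v)\in Y^2$ have $v\prec_t\theta_t$. By the definition of $Z$, there are fewer than $\eta m'|Y|$ such pairs. Thus $|Y|<16d\eta m'=\mu m'/(20P)$, a contradiction. ∎

We now count the removed points. A shrink removes less than a fraction $(d+1)\mu$ of its set. For each $i\le P$, the $i$-th shrinks of different branches act on disjoint sets. Shrinks therefore remove at most $P(d+1)\mu n=\gamma n/3$ points.

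A split removes at most $(d+1)FHm/\Lambda+1\le\mu m/(50H)$ points. Over all depths, splits remove at most $\mu n/50$ points. At least $(1-\gamma)n$ points are thus either stored in leaves or equal to the entry node.

### C.4 The graph and its search

For a leaf $\sigma$, let $I(\sigma)$ be its stored set. For a split node, let $I(\sigma)$ consist of its probe and the entrances of its gate. The graph contains the internal edges of all gates, together with all edges

- from the entry node to $I(\text{root})$;
- from each probe to $I(\text{near child})$;
- from each exit of each gate to $I(\text{far child})$.

No data point has more than one role. A gate has at most $(d+1)FH<\Lambda$ nodes, so every out-degree is at most $\Lambda$.

The entry node is discovered immediately. Let $t$ be stored in a leaf, and let $\sigma_0,\dots,\sigma_l$ be its path in the tree. Write $\prec$ for $\prec_t$. Let $v_h$ and $\theta_h$ be the probe and the gate value at $\sigma_h$. Then
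$$\theta_{h+1}\prec\theta_h\qquad(h+1<l).\tag{7}$$
Indeed, $\theta_h$ is the value of a gadget of level $h$, and the next gate contains a gadget of level $h+1$ from the same stock.

Let *stage $h$* of the search run from the discovery of $I(\sigma_h)$ to that of $I(\sigma_{h+1})$. There are two cases.

- If $v_h\prec\theta_h$, then $\sigma_{h+1}$ is the near child. The probe stays in the queue until it is expanded, which ends the stage.
- If $\theta_h\prec v_h$, then $\sigma_{h+1}$ is the far child. Fix a path through the gate whose nodes are all $\preceq\theta_h$. Its first unexpanded node is in the queue until an exit is expanded, which ends the stage.

In both cases the stage ends, and every node expanded during it is $\preceq\min(v_h,\theta_h)$. By (7), every node expanded in a later stage is $\prec\theta_h$.

In the first case, no exit of the gate of $\sigma_h$ is expanded in any stage. This would require expanding a whole path through the gate, and every such path contains a node $\succeq\theta_h$. In the second case, $v_h$ is not expanded in any stage. So the search enters no wrong child before it discovers $I(\sigma_l)$, which contains $t$.

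By that time it has discovered only the entry node, nodes of the gates and probes along the path, and one leaf. Their number is at most
$$1+H\big((d+1)FH+1\big)+\Lambda<3\Lambda.$$
A beam of width $T=3\Lambda$ cannot stop earlier. Finally, $\Lambda$ is polynomial in $d$, $\ln n$, $\ln(2\Delta)$ and $1/\gamma$. ∎
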